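\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\tX}{\tilde{\mathbf{X}}}

\begin{document}

\title{Sum Secure Degrees of Freedom of Almost All $K$-User Gaussian Interference Channels: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Xie and Ulukus: for $K\ge2$ and almost all constant channel gains, known to all terminals, the $K$-user Gaussian interference channel has $\frac{K(K-1)}{2K-1}$ sum secure degrees of freedom (d.o.f.). The messages may be secured against an external eavesdropper, against the unintended receivers, or against both. Our achievability needs no theorem from Diophantine approximation or fractal geometry, no wiretap code, and no estimate of the leakage. A suitable symbol distribution splits the network exactly into $K$ point-to-point channels, and randomly weighted layers reduce the analysis of these channels to a union bound. One converse covers all three secrecy requirements. The proof applies whenever the gains are algebraically independent. Under the power constraint of the original theorem, which is in expectation, it attains the optimum with zero leakage.
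\end{abstract}

\section{Introduction}

This paper concerns the rates at which several interfering pairs of users can communicate in secret at high signal-to-noise ratio. Information-theoretic secrecy originates with Shannon \cite{shannon}. The secrecy capacity of a single noisy link was found by Wyner \cite{wyner} and by Csisz\'ar and K\"orner \cite{ck}, and in the Gaussian case by Leung-Yan-Cheong and Hellman \cite{lh}. With several independent transmitters, exact capacities are rarely available, and one asks instead for their pre-log factor, the secure degrees of freedom (d.o.f.).

Three secrecy requirements are standard for the $K$-user Gaussian interference channel (IC). The messages may be hidden from an external eavesdropper (IC-EE), kept confidential from the unintended receivers (IC-CM), or both (IC-CM-EE). Lower bounds were obtained with lattice codes in \cite{hy} and, for time-varying gains, with interference alignment in \cite{koyluoglu}. Xie and Ulukus solved the two-user IC-CM in \cite{onehop}. They then proved in \cite{xu} that all three models have sum secure d.o.f.\ $\frac{K(K-1)}{2K-1}$ for almost all gains.

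The scheme of \cite{xu} sends integer symbols along monomials in the channel gains, following \cite{cj,motahari}, and aligns the unintended message symbols with jamming symbols. Its analysis has three substantial parts. Reliability comes from a Khintchine--Groshev theorem; since the monomials depend on one another, the version for manifolds is required. The leakage is estimated by counting aligned and unaligned symbols. That leakage is then removed by a multi-user compound wiretap coding theorem, which needs its own equivocation analysis. The later treatments of constant gains that we know of \cite{region,survey,mxu} also rely on Diophantine approximation and wiretap coding.

We keep the alignment pattern of \cite{xu} and dispense with these three parts. The proof has the following components.

\begin{enumerate}
\item For secrecy: We draw all symbols from a distribution on the integers under which a sum of symbols, one of them a jamming symbol, is independent of the residues modulo $q$ of the others. The data is carried by these residues. Nothing leaks, and ordinary channel codes suffice. This use of a characteristic function with small support is due to Vatedka, Kashyap and Thangaraj \cite{vkt}, who introduced it for the bidirectional relay. Lemma~\ref{lem:pad} is the version we need.

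\item For reliability: We fix the constellation and superpose more copies of it as the power grows. The minimum distance of one copy is then a constant, and its size does not matter. Layers of a fixed constellation were used without secrecy in \cite{wsv,sb}. There the weights form a geometric sequence, and overlaps are controlled by Diophantine approximation \cite{wsv} or by a theorem of Hochman \cite{hochman}; the latter gave Stotz and B\"olcskei \cite{sb} explicit conditions for $K/2$ d.o.f. We choose the weights independently at random, so that a union bound is enough (Lemma~\ref{lem:weights}). This is the elementary estimate behind the convergence case of the classical Khintchine--Groshev theorem, applied to the weights rather than to the gains. Independent randomness at each level is also a known device in the study of overlapping fractals \cite{pss}.

\item For the converse: We use the two ideas of \cite{onehop,xu}, known there as the \emph{role of a helper} and the \emph{secrecy penalty}. We regard the eavesdropper as a receiver with an empty message, and move part of the noise to the transmitters. Each idea then takes one chain of inequalities, and the two converses of \cite{xu} become one.
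\end{enumerate}

Apart from basic properties of entropy, the proof uses only Fano's inequality, elementary Fourier series, and the point-to-point channel coding theorem.

\section{System Model, Definitions and the Result}

Let $K\ge2$. Transmitters are numbered $1,\ldots,K$ and receivers $0,1,\ldots,K$, where receiver $0$ is the external eavesdropper. In each channel use,
\begin{equation}
Y_j=\sum_{i=1}^K h_{ij}X_i+N_j,\qquad j=0,1,\ldots,K.
\end{equation}
The real gains $h_{ij}$ are non-zero, constant, and known to all terminals. The noises are standard Gaussian, independent across receivers and time. Boldface letters denote blocks of $n$ channel uses, and logarithms are to base $2$. As in \cite{xu}, the power is constrained in expectation. The converse assumes only $\E\|\bfX_i\|^2\le nP$, and our codes satisfy $\E[X_i^2]\le P$ in every channel use.

The messages $W_1,\ldots,W_K$ are independent and uniform, with rates $R_i=\frac1nH(W_i)$. Transmitter $i$ forms $\bfX_i$ from $W_i$ and private randomness, and receiver $i$ forms an estimate $\hat W_i$ from $\bfY_i$. We let $W_0$ be a constant, set $R_0=0$, and write $W_{-j}=(W_i)_{i\ne j}$. A rate tuple is achievable if for every $\epsilon>0$ some code with at least these rates satisfies
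\begin{equation}\label{eq:req}
\Pr[\hat W_i\ne W_i]\le\epsilon\quad(1\le i\le K),\qquad
I(W_{-j};\bfY_j)\le n\epsilon\quad(j\in\mathcal E).
\end{equation}
The set $\mathcal E$ of eavesdropping receivers specifies the model:
\begin{enumerate}
\item[1)] IC-EE has $\mathcal E=\{0\}$;
\item[2)] IC-CM has $\mathcal E=\{1,\ldots,K\}$;
\item[3)] IC-CM-EE has $\mathcal E=\{0,1,\ldots,K\}$.
\end{enumerate}
Let $C_{s,\Sigma}(P)$ be the supremum of $R_\Sigma=R_1+\cdots+R_K$ over achievable tuples. The sum secure d.o.f.\ is
\begin{equation}\label{eq:dof}
D_{s,\Sigma}=\lim_{P\to\infty}\frac{C_{s,\Sigma}(P)}{\frac12\log P}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\ge2$, and let the gains be algebraically independent over $\Q$, as is the case for almost all gains. Then, in each of IC-EE, IC-CM and IC-CM-EE, the limit \eqref{eq:dof} exists and
\[
D_{s,\Sigma}=\frac{K(K-1)}{2K-1}.
\]
The same holds if we require $I(W_{-j};\bfY_j)=0$ for all $j\in\mathcal E$.
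\end{theorem}

Algebraic independence means that no non-zero polynomial with rational coefficients vanishes at the gains. There are countably many such polynomials. By Fubini's theorem, the zero set of each is null for Lebesgue measure and for every product of continuous distributions. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{xu}. In IC-CM the gains $h_{i0}$ play no role, and we may choose them so as to preserve algebraic independence.

\section{Preliminaries}

\subsection{A One-Time Pad over the Integers}

Fix an integer $q\ge2$. We call $\lfloor x/q\rfloor$ the \emph{quotient} of an integer $x$, and $x-q\lfloor x/q\rfloor$ its \emph{residue}. The next lemma adapts the construction of \cite{vkt}. The cosine window in its proof is classical \cite{bohman}.

\begin{lemma}\label{lem:pad}
There is a distribution $p$ on $\Z$ with second moment $q^2$ such that, if $U,V_1,\ldots,V_s$ are i.i.d.\ with distribution $p$, then:
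\begin{enumerate}
\item[(a)] the vector of residues of $V_1,\ldots,V_s$ is uniform and independent of $U+V_1+\cdots+V_s$;
\item[(b)] $H(\lfloor U/q\rfloor)\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the $2\pi$-periodic function that equals $2\sqrt q\cos(q\theta)$ for $|\theta|\le\frac{\pi}{2q}$ and vanishes on the rest of $[-\pi,\pi]$. It is continuous and piecewise smooth, and $\psi^2$ and $(\psi')^2$ have averages $1$ and $q^2$ over a period. Put $p(x)=|\hat\psi(x)|^2$, where $\hat\psi(x)$ is the $x$th Fourier coefficient. Parseval's identity gives $\sum_xp(x)=1$, $\sum_xx^2p(x)=q^2$, and
\[
\varphi(\theta):=\sum_xp(x)e^{\mathrm ix\theta}=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega+\theta)\psi(\omega)\,d\omega .
\]
Thus $\varphi(\theta)=0$ unless $\theta$ is at distance less than $\pi/q$ from $2\pi\Z$.

For real $\theta$ and integers $m_1,\ldots,m_s$,
\[
\E\exp\Big(\mathrm i\theta\Big(U+\sum_rV_r\Big)+\frac{2\pi\mathrm i}{q}\sum_rm_rV_r\Big)
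=\varphi(\theta)\prod_r\varphi\Big(\theta+\frac{2\pi m_r}{q}\Big).
\]
If $q$ does not divide some $m_r$, then $\varphi(\theta)$ and $\varphi(\theta+2\pi m_r/q)$ cannot both be non-zero, so the product vanishes. The sum and the residue vector therefore have the same joint characteristic function on $\Z\times(\Z/q\Z)^s$ as the sum and an independent uniform vector. This proves (a).

For (b), note that $\E|\lfloor U/q\rfloor|\le\E|U|/q+1\le2$. Entropy is at most cross-entropy against the distribution $2^{-|x|}/3$ on $\Z$, and here the latter is at most $2+\log3$.
\end{proof}

\subsection{Superposition with Random Weights}

The second lemma says that a vector with $J$ well-separated possible values can be recovered from one noisy linear combination whose weights are of order $J$.

\begin{lemma}\label{lem:weights}
Let $B_1,\ldots,B_K$ be random vectors in $\R^d$. Suppose that each takes at most $J$ values, any two of which differ by at least $\delta>0$ in some coordinate. Let $N$ be an independent standard Gaussian. For every $A>0$ there is a fixed $\lambda\in[0,A]^d$ such that each $B_j$ can be estimated from $\lambda\cdot B_j+N$ with error probability at most $4KJ/(A\delta)$.
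\end{lemma}

\begin{proof}
Estimate $B_j$ by a possible value $b$ for which $\lambda\cdot b$ is nearest to the observation. An error implies $|\lambda\cdot(B_j-b)|\le2|N|$ for some possible value $b\ne B_j$. Draw $\lambda$ uniformly from $[0,A]^d$. Fix $B_j$, $N$ and $b$, and choose a coordinate in which $B_j$ and $b$ differ by at least $\delta$. Given the other coordinates of $\lambda$, the inequality confines this one to an interval of length at most $4|N|/\delta$. Since $\E|N|\le1$, the union bound shows that the sum of the $K$ error probabilities has mean at most $4KJ/(A\delta)$. Some $\lambda$ does at least as well as the mean.
\end{proof}

\section{Converse for IC-EE, IC-CM and IC-CM-EE}

In this section the gains need only be non-zero. Take a code satisfying \eqref{eq:req}, with $P\ge1$ and $\epsilon\le1$. We write $F\lesssim G$ if $F\le G+nc(1+\epsilon R_\Sigma)$ for a constant $c$ that depends only on $K$ and the gains. Fano's inequality then reads $H(W_j|\bfY_j)\lesssim0$.

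Choose $\sigma>0$ with $\sigma^2\sum_ih_{ij}^2<1$ for all $j$, and generate the outputs in two stages:
\begin{equation}\label{eq:split}
\tX_i=\bfX_i+\tilde\bfN_i,\qquad \bfY_j=\sum_{i=1}^Kh_{ij}\tX_i+\bfN_j'.
\end{equation}
Here $\tilde\bfN_i$ and $\bfN'_j$ are independent white Gaussian noises of variances $\sigma^2$ and $1-\sigma^2\sum_ih_{ij}^2$. The joint law of the messages, the inputs and any one output is unchanged, so \eqref{eq:req} still holds. Writing $W,\bfX,\tX$ for the $K$-tuples, we now have the Markov chain $W\to\bfX\to\tX\to\bfY_j$. Put
\[
a_i=I(\bfX_i;\tX_i)=h(\tX_i)-\tfrac n2\log(2\pi e\sigma^2),\qquad
a_\Sigma=\sum_{i=1}^Ka_i=I(\bfX;\tX).
\]

First, let $0\le j\le K$, and let $i\ne j$ be a transmitter. The term $h_{ij}\tX_i$ in \eqref{eq:split} is independent of $W_j$ and the other terms of $\bfY_j$ taken together. Hence $h(\bfY_j|W_j)\ge h(h_{ij}\tX_i)$, and
\begin{align}
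I(\bfX;\bfY_j)&=I(W_j;\bfY_j)+h(\bfY_j|W_j)-\tfrac n2\log(2\pi e)\notag\\
&\ge I(W_j;\bfY_j)+a_i+n\log(\sigma|h_{ij}|)\;\gtrsim\; nR_j+a_i. \label{eq:helper}
\end{align}

Second, let $j\in\mathcal E$. Data processing gives $H(W|\tX)\le\sum_iH(W_i|\bfY_i)\lesssim0$. Using secrecy, then this bound, and then the Markov chain, we get
\begin{align}
n(R_\Sigma-R_j)&\lesssim H(W_{-j}|\bfY_j)\lesssim I(W_{-j};\tX|\bfY_j)\notag\\
&\le I(\bfX;\tX|\bfY_j)=a_\Sigma-I(\bfX;\bfY_j). \label{eq:penalty}
\end{align}

In all three models, each transmitter $i$ has some $j\in\mathcal E$ with $j\ne i$. For this pair, \eqref{eq:helper} and \eqref{eq:penalty} give $nR_\Sigma\lesssim a_\Sigma-a_i$. Summing over $i$,
\begin{equation}\label{eq:one}
KnR_\Sigma\lesssim(K-1)a_\Sigma.
\end{equation}
The power constraint gives $I(\bfX;\bfY_j)\lesssim\frac n2\log P$. Summing \eqref{eq:helper} over the pairs $(i,j)=(1,2),(2,3),\ldots,(K,1)$ thus yields
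\begin{equation}\label{eq:two}
nR_\Sigma+a_\Sigma\lesssim K\,\tfrac n2\log P.
\end{equation}
Adding $K-1$ times \eqref{eq:two} to \eqref{eq:one}, we obtain $(2K-1)nR_\Sigma\lesssim K(K-1)\frac n2\log P$. We divide by $n$ and let $\epsilon\to0$ to conclude that
\begin{equation}\label{eq:converse}
\limsup_{P\to\infty}\frac{C_{s,\Sigma}(P)}{\frac12\log P}\le\frac{K(K-1)}{2K-1}.
\end{equation}

\section{Achievability}

From now on the gains are algebraically independent. We construct codes with $I(W_{-j};\bfY_j)=0$ for all $j=0,\ldots,K$. Such codes serve all three models.

\subsection{Background}

It is convenient to describe the alignment pattern of \cite{xu} in layers. In a layer of \emph{type} $k$, transmitter $k$ jams and the other transmitters send data. At each receiver, all unintended data in the layer falls on top of the jamming signal, and the intended data stays apart from it.

Take one layer of each type. Receiver $j\ge1$ sees one block of symbols in the layer of type $j$, and two blocks in each other layer. Of these $2K-1$ blocks, $K-1$ carry its own data. This accounts for the $\frac{K-1}{2K-1}$ d.o.f.\ per user that we now establish.

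\subsection{General Achievable Scheme via Layered Alignment}

Fix $q\ge2$. For $1\le k\le K$, consider the $K^2+1$ gains consisting of $h_{kk}$ and all $h_{ij}$ with $i\ne j$, including $j=0$. Let $T_k$ be the set of monomials in these gains with integer exponents in $[-q,q]$. Let $\tilde T_k$ be the corresponding set with exponents in $[-q-1,q+1]$. Their sizes are
\[
M=(2q+1)^{K^2+1},\qquad \tilde M=(2q+3)^{K^2+1}.
\]
We need two properties of these sets.
\begin{itemize}
\item \emph{Alignment.} For $0\le j\le K$ and $i\notin\{j,k\}$, we have $h_{ij}T_k\subseteq h_{kj}\tilde T_k$. Indeed, $h_{ij}$ and $h_{kj}$ are two of the gains used to form $T_k$.
\item \emph{Separation.} For $j\notin\{0,k\}$, the $M+\tilde M$ numbers in $h_{jj}T_k$ and $h_{kj}\tilde T_k$ are linearly independent over $\Q$. Indeed, they are distinct monomials in the gains, since $h_{jj}$ occurs only in the first set.
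\end{itemize}

In a layer of type $k$, the transmitters form
\[
x_k=\sum_{t\in\tilde T_k}t\,U_t,\qquad x_i=\sum_{t\in T_k}t\,V_{i,t}\quad(i\ne k).
\]
The jamming symbols $U_t$ and the data symbols $V_{i,t}$ are i.i.d.\ with the distribution $p$ of Lemma~\ref{lem:pad}. Set $V_{i,t}=0$ for $t\notin T_k$. By alignment, the layer reaches receiver $j$ as
\begin{equation}\label{eq:layer}
\sum_{i=1}^Kh_{ij}x_i
=\underbrace{\sum_{t\in T_k}h_{jj}t\,V_{j,t}}_{\text{absent if }j\in\{0,k\}}
+\sum_{t\in\tilde T_k}h_{kj}t\,\Big[U_t+\sum_{i\notin\{j,k\}}V_{i,\;th_{kj}/h_{ij}}\Big].
\end{equation}
Every data symbol of a transmitter other than $j$ lies in exactly one bracket. Each bracket has its own jamming symbol and at most $K$ terms.

We take $L$ independent layers of each type. With $x_i^{(l)}$ denoting the signal of transmitter $i$ in layer $l$, the channel input is
\begin{equation}\label{eq:input}
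X_i=\sum_{l=1}^{KL}\lambda_l\,x_i^{(l)}.
\end{equation}
The weights $\lambda\in[0,A]^{KL}$ are fixed and public, and will be chosen below.

Let $\bar V_i$ be the vector of residues of all data symbols of transmitter $i$. It is uniform on the alphabet $\{0,\ldots,q-1\}^{(K-1)LM}$. Transmitter $i$ encodes $W_i$ with an ordinary channel code over this alphabet. To send a letter $v_i$, it draws its symbols from their conditional law given $\bar V_i=v_i$, with fresh randomness in each channel use, and transmits \eqref{eq:input}.

Symbols of different transmitters are independent. Sending $(v_1,\ldots,v_K)$ therefore produces the i.i.d.\ law of all the symbols conditioned on $(\bar V_1,\ldots,\bar V_K)=(v_1,\ldots,v_K)$. We may thus analyze a single channel use under the i.i.d.\ law.

\subsection{Performance Analysis}

\paragraph{Secrecy.}
Fix $0\le j\le K$, and let $\bar V_0$ be a constant. The brackets in \eqref{eq:layer}, over all layers, involve disjoint sets of independent symbols, and none contains a data symbol of transmitter $j$. Apply Lemma~\ref{lem:pad}(a) to each bracket. It follows that $(\bar V_i)_{i\ne j}$ is independent of the bracket values, the data symbols of transmitter $j$, and $N_j$, taken together. It is therefore independent of $(\bar V_j,Y_j)$.

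Consequently, whichever letters are sent, the law of $Y_j$ depends on $v_j$ alone, and the law of $Y_0$ depends on none of them. For any codebooks, the law of $\bfY_j$ given all messages then depends only on $W_j$, so that
\[
I(W_{-j};\bfY_j)=0,\qquad j=0,1,\ldots,K.
\]
Moreover, each pair $j\ge1$ has a memoryless point-to-point channel that the other codewords do not affect. The channel coding theorem \cite{gallager} states that, on a memoryless channel with finite input alphabet, every rate below the mutual information of an input distribution is achievable with vanishing error probability. Hence all rates $R_j<I(\bar V_j;Y_j)$ are simultaneously achievable.

\paragraph{Rate.}
Let $S$ be the list of quotients of all symbols in all layers. There are at most $K^2L\tilde M$ symbols, so Lemma~\ref{lem:pad}(b) gives $H(S)\le4K^2L\tilde M$.

Let $j\ge1$. Subtracting from $Y_j$ the contribution of $S$ leaves $\lambda\cdot B_j+N_j$. Here the $l$th coordinate of $B_j\in\R^{KL}$ is \eqref{eq:layer} for layer $l$, with each symbol replaced by its residue. The law of $B_j$ does not depend on $\lambda$, and $B_j$ has three further properties.
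\begin{enumerate}
\item It determines $\bar V_j$, by separation.
\item It takes at most $J=(Kq)^{(2K-1)L\tilde M}$ values. Indeed, each monomial in \eqref{eq:layer} now has a coefficient in $\{0,\ldots,Kq-1\}$. There are $\tilde M$ monomials in each of the $L$ layers of type $j$, and at most $2\tilde M$ in each of the other $(K-1)L$ layers.
\item Two distinct values of $B_j$ differ in some coordinate by at least a constant $\delta>0$ that does not depend on $L$. Indeed, all coordinates of $B_1,\ldots,B_K$ lie in one finite subset of $\R$, determined by $q$ and the gains.
\end{enumerate}
Choose $\lambda$ by Lemma~\ref{lem:weights} with $A=4KJL/\delta$. Then each $\bar V_j$ can be estimated from $(Y_j,S)$ with error probability at most $1/L$. By Fano's inequality, $H(\bar V_j|Y_j,S)\le1+(K-1)M\log q$. Therefore
\begin{align}
I(\bar V_j;Y_j)&\ge H(\bar V_j)-H(\bar V_j|Y_j,S)-H(S)\notag\\
&\ge(L-1)(K-1)M\log q-1-4K^2L\tilde M. \label{eq:rate}
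\end{align}

\paragraph{Power.}
Each residue has probability $1/q$, so a symbol conditioned on its residue has second moment at most $q^3$. By the triangle inequality in mean square, every letter is sent with $\E[X_i^2]\le P_L:=(\gamma LA)^2$, where $\gamma=Kq^{3/2}\max_k\sum_{t\in\tilde T_k}|t|$. For fixed $q$,
\begin{equation}\label{eq:power}
\tfrac12\log P_L=(2K-1)L\tilde M\log(Kq)+O(\log L).
\end{equation}

Given a large $P$, use the largest $L$ with $P_L\le P$. By \eqref{eq:power}, $\log P_{L+1}/\log P_L\to1$. Summing \eqref{eq:rate} over the $K$ users and dividing by \eqref{eq:power}, we find
\[
\liminf_{P\to\infty}\frac{C_{s,\Sigma}(P)}{\frac12\log P}
\ge\frac{K}{2K-1}\cdot\frac{(K-1)(M/\tilde M)\log q-4K^2}{\log q+\log K}.
\]
This holds for every $q\ge2$. As $q\to\infty$, we have $M/\tilde M\to1$, and the right side tends to $\frac{K(K-1)}{2K-1}$. Together with \eqref{eq:converse}, this proves Theorem~\ref{thm:main}. \qed

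\section{Conclusion}

We reproved that, for $K\ge2$ and almost all gains, IC-EE, IC-CM and IC-CM-EE have sum secure d.o.f.\ $\frac{K(K-1)}{2K-1}$. Two elementary lemmas carry the analysis of the alignment scheme. The one-time pad over the integers makes the leakage zero at a cost of at most four bits per symbol, which is negligible for large $q$. Random weights make many layers of a fixed constellation decodable, with no need to know how well the gains can be approximated by rationals. Algebraic independence of the gains is therefore sufficient. The symbols have unbounded support, so the zero-leakage statement is made only for a power constraint in expectation.

\end{document}
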